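# IDENTIFICATION OF WIENER SYSTEMS BY REORDERED HERMITE SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hermite series algorithm for Gaussian Wiener systems with a strictly monotone Lipschitz characteristic is examined at points where the output density is positive and merely continuous. In the natural order of the Hermite functions it can fail there. An explicit reordering, which changes each index by an arbitrarily small fraction asymptotically, makes it consistent at all such points, as the wavelet algorithm is. In that order the Hermite series of every integrable function with a finite first absolute moment converges at all Lebesgue points. A randomized construction gives one order in which the Hermite series of every integrable function converges almost everywhere. Two lower bounds are proved: the relative change of indices cannot tend to zero, and no order gives convergence at continuity points for all square integrable functions.

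**Key Words.** Wiener system, Hermite series, rearrangement, Lebesgue constant, non-parametric estimation.

## 1. INTRODUCTION

The subject of this paper is the recovery of the non-linearity in a Wiener system by orthogonal series, an approach due to Greblicki [4]. Greblicki and Hasiewicz [5] admitted correlated noise and compared two bases of $L^2(\mathbb R)$. Their Daubechies wavelet algorithm converges where the output density is positive and continuous. For the Hermite algorithm they require differentiability, and they count this as an advantage of wavelets. We ask how far the Hermite result can be improved. The answer depends on the order in which the Hermite functions are listed.

In the natural order, Hermite series of compactly supported integrable functions are equiconvergent with Fourier series [18, Ch. IX]. They inherit du Bois-Reymond's divergence at a point of continuity and Kolmogorov's divergence almost everywhere. The known remedy is to damp the coefficients [12,19], which gives up orthogonal projection. On a bounded interval, reordering cannot help. For every uniformly bounded orthonormal system there, some continuous function has an expansion diverging at a point (Olevskii [14]), and some integrable function has one diverging on a set of positive measure (Bochkarev [2]).

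The Hermite functions are uniformly bounded too. Nevertheless, we prove the following.

- In an explicit order, the expansion of every $f$ with $\int(1+|x|)|f|<\infty$ converges at all Lebesgue points. With $N\to\infty$ terms and $n$ observations, $N=o(n^2)$, the identification algorithm converges at every Lebesgue point at which the output density is positive (Theorem P).
- There is one order in which the expansion of every $f\in L^1(\mathbb R)$ converges almost everywhere (Theorem S).
- If indices change asymptotically by a fraction at most $\delta\le1/4$, the best local Lebesgue constant is $(4/\pi^2)\log(1/\delta)+O(1)$ (Theorem L). If the fraction tends to zero, the algorithm fails for some continuous positive output density, for truncations as above and noise with spectral density bounded away from zero (Theorem W).
- No order gives convergence at continuity points throughout $L^p$, $1<p\le2$, or throughout $L^1$ with a weight vanishing at infinity (Theorem T).

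The closest earlier idea is due to Révész [17], who imitated de la Vallée Poussin means by a random selection of Fourier terms. His order depends on the function, and he obtains uniform convergence of a subsequence of partial sums; see [10,20] for the related problem of Ul'yanov. Here one order serves all functions and all partial sums. This is possible because, on a bounded interval, about $\sqrt k$ Hermite functions with index near $k$ have almost the same frequency. Keeping a proportion $w$ of them acts as a multiplier $w$. We make the selection with the van der Corput sequence and a blockwise variant of Owen's scrambling [15]. To our knowledge, no such ordering of the Hermite system was known.

## 2. THE WIENER SYSTEM

The system is that of [5], in its stationary regime:

$$X_{n+1}=\mathbf AX_n+\mathbf bU_n,\qquad W_n=\mathbf c^TX_n,\qquad V_n=W_n+Z_n,\qquad Y_n=m(V_n).$$

The matrix $\mathbf A$ is stable, and $\{U_n\}$ is zero-mean white Gaussian noise with variance $\sigma_U^2>0$. The disturbance $\{Z_n\}$ is independent of $\{U_n\}$ and is obtained by passing zero-mean white Gaussian noise through a stable finite-dimensional filter. We take $\sigma_V^2=\operatorname{var}V_n>0$. Only $U_n$ and $Y_n$ are observed.

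**Assumption 1.** The characteristic $m$ is strictly monotone and Lipschitz, and $Y_n$ has a density $f$.

This is weaker than the assumptions of [5], where $m$ is differentiable and $f\in L^2$. As there, the target is

$$\nu(y)=E\{U_0\mid Y_1=y\}=\lambda m^{-1}(y),\qquad \lambda=\mathbf c^T\mathbf b\,\sigma_U^2/\sigma_V^2. \tag{1}$$

For two jointly Gaussian vectors, the maximal correlation of square integrable functions equals that of linear functions [9]. The covariances of the process $(U_{i-1},V_i)$ decay geometrically. Hence, with $C$ independent of $n$, $\varphi$ and $m$,

$$\operatorname{var}\sum_{i=1}^n\varphi(U_{i-1},Y_i)\le Cn\,E\varphi^2(U_0,Y_1). \tag{2}$$

## 3. THE REORDERED HERMITE ALGORITHM

### 3.1. Background

Let $h_k(x)=(-1)^k(2^kk!\sqrt\pi)^{-1/2}e^{x^2/2}(d/dx)^ke^{-x^2}$. We use the standard identities for these functions [18] and the following bounds, whose constants are absolute [1,13]:

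$$|h_k(x)|\le C\big((2k+1)^{1/3}+|x^2-2k-1|\big)^{-1/4},\qquad x\in\mathbb R, \tag{3a}$$

$$|h_k(x)|\le Ce^{-cx^2},\qquad x^2>2(2k+1). \tag{3b}$$

The Hermite series of a Schwartz function converges absolutely and uniformly, and so converges to that function in any order.

From now on $|y|\le a$, where $a$ is arbitrary but fixed. Constants may depend on $a$ and on the parameter $\varepsilon$ introduced in Section 4. Put $D_R(z)=\sin(Rz)/(\pi z)$. We need the classical equiconvergence estimate in the following form.

**Lemma 1.** For $j\ge1$ and $R=2\sqrt j$, uniformly in $x\in\mathbb R$,

$$\sum_{k<2j}h_k(y)h_k(x)=D_R(x-y)+O(1).$$

*Proof.* Let $c_j=h_{2j}(0)$. Then $\sqrt j\,c_j^2=1/\pi+O(1/j)$ and $h_{2j-1}'(0)=-Rc_j$. The functions $h_{2j}$ and $h_{2j-1}$ satisfy $h''+R^2h=(x^2\mp1)h$. For $|x|\le a+1$ the right side is $O(|c_j|)$ by (3a). Variation of constants gives there

$$h_{2j}(x)=c_j(\cos Rx+r_1(x)),\qquad h_{2j-1}(x)=-c_j(\sin Rx+r_2(x)), \tag{4}$$

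with $|r_i|\le C/R$ and $|r_i'|\le C$. By the Christoffel–Darboux formula, the sum equals

$$\sqrt j\;\frac{h_{2j}(x)h_{2j-1}(y)-h_{2j-1}(x)h_{2j}(y)}{x-y}.$$

The numerator is $c_j^2[\sin R(x-y)+e(x,y)]$, where $e(y,y)=0$ and $|\partial_xe|\le C$. This settles $|x|\le a+1$.

For $|x|>a+1$ both kernels are bounded. Indeed, if $|x|\le\sqrt j$, the numerator is $O(j^{-1/2})$ by (3a). Otherwise it is bounded and $|x-y|\ge\sqrt j/(a+1)$. □

### 3.2. Identification Algorithm

An *ordering* is a bijection $\kappa$ of $\{0,1,\dots\}$. Its *displacement* is $\delta(\kappa)=\limsup_{i\to\infty}|\kappa(i)/i-1|$. Define

$$K_N(y,x)=\sum_{i<N}h_{\kappa(i)}(y)h_{\kappa(i)}(x),\qquad S_Ng(y)=\int K_N(y,x)g(x)\,dx,$$

and, with $N=N(n)$,

$$\hat\nu_n(y)=\frac{\sum_{i=1}^nU_{i-1}K_N(y,Y_i)}{\sum_{i=1}^nK_N(y,Y_i)}. \tag{5}$$

We set the ratio to zero if its denominator vanishes. For $\kappa(i)=i$ this is the Hermite algorithm (12) of [5]. The truncation will satisfy

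$$N(n)\to\infty,\qquad N(n)/n^2\to0. \tag{6}$$

### 3.3. Convergence

Write $F_T(z)=\sqrt T\,F(\sqrt Tz)$. Let $\omega$ be a continuous weight with $1\le\omega(x)\le C(1+|x|)$.

**Assumption 2.** There are an even function $F$ with $\int F=1$ and $|F(z)|\le C/(1+z^2)$, and numbers $T=T_N\to\infty$ with $T_N\le2N$, such that for every $a$ and all large $N$,

$$|K_N(y,x)-F_T(x-y)|\le C_a\,\omega(x),\qquad |y|\le a,\ x\in\mathbb R. \tag{7}$$

**Theorem G.** Let Assumption 2 hold.

(a) If $\int|g|\omega<\infty$, then $S_Ng(y)\to g(y)$ at every Lebesgue point of $g$.

(b) Under Assumption 1 and (6), $\hat\nu_n(y)\to\nu(y)$ in probability at every Lebesgue point of $f$ with $f(y)>0$. In particular, this holds wherever $f$ is continuous and positive.

*Proof.* (a) By (7), the functionals $g\mapsto S_Ng(y)-F_T*g(y)$ are uniformly bounded on $L^1(\omega)$. They tend to zero on the dense subspace $C_c^\infty$, hence on the whole space. By the bound on $F$, we have $F_T*g\to g$ at Lebesgue points.

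(b) The point $y$ lies in the open interval $m(\mathbb R)$, on which $\nu$ is continuous. Put

$$g_1=\nu f,\qquad g_2(x)=E\{1+U_0^2\mid Y_1=x\}f(x)=(\mathrm{const}+\nu^2(x))f(x),$$

both extended by zero outside $m(\mathbb R)$. Then $y$ is a Lebesgue point of $f$, $g_1$ and $g_2$. All three have finite absolute moments of every order, since $|Y_1|\le C(1+|V_1|)$.

Divide the numerator and denominator of (5) by $n$. By (a), their means tend to $\nu(y)f(y)$ and $f(y)$. By (2) and (7), their variances are at most

$$\frac Cn\int K_N^2(y,x)g_2(x)\,dx\le\frac{C\sqrt T}{n}\int\frac{\sqrt T\,g_2(x)}{1+T(x-y)^2}\,dx+\frac Cn=O(\sqrt N/n),$$

which tends to zero. □

## 4. THE DIGITAL ORDERINGS

### 4.1. Construction

Fix $0<\varepsilon\le1/2$ and bits $s(l,q,d)\in\{0,1\}$, indexed by integers $l,q\ge0$ and words $d\in\{0,1\}^l$. We call $l$ the level of the bit. For an integer $j\geq 0$ with binary expansion $j=\sum j_l2^l$, define recursively

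$$d_l(j)=j_l+s\big(l,\lfloor j/2^{l+1}\rfloor,(d_0(j),\dots,d_{l-1}(j))\big)\pmod 2,$$

and put

$$\xi_j=\sum_{l\ge0}d_l(j)2^{-l-1},\qquad \tau_j=\frac{j}{1-\varepsilon\xi_j}.$$

List the integers $j$ by increasing $\tau_j$, resolving ties by increasing $j$. Then replace each $j$ by the two indices $2j,2j+1$. This defines $\kappa$.

Since $j\le\tau_j\le j/(1-\varepsilon)$, counting predecessors gives

$$(1-\varepsilon)\kappa(i)-1\le i\le\frac{\kappa(i)}{1-\varepsilon}+1,\qquad\text{so that}\qquad\delta(\kappa)\le2\varepsilon. \tag{8}$$

The ordering is *plain* if all bits are zero, in which case $\xi_j$ is the van der Corput sequence. For $\varepsilon=1/2$ its list of the integers $j$ begins $0,1,2,4,3,5,6,8,10,7,9,12$. The ordering is *scrambled* if the bits are independent and fair.

Let $I_l(j)\ni\xi_j$ be the closed dyadic interval of length $2^{-l}$ determined by $d_0(j),\dots,d_{l-1}(j)$. An *$l$-block* is a set $\{q2^l,\dots,(q+1)2^l-1\}$.

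On every $l$-block, the map $j\mapsto I_l(j)$ is a bijection onto the $2^l$ dyadic subintervals of $[0,1]$. To see this, suppose it holds for $l$. An $(l+1)$-block then splits into pairs of *partners* $j<j'$, one from each half, with $I_l(j)=I_l(j')$. Partners use the same bit of level $l$, so $d_l(j)\ne d_l(j')$. This proves the claim for $l+1$.

### 4.2. Decomposition of the Kernel

Let $Q=4^L$ be large and $T\in[Q,4Q]$. We use the notation

$$p_j=\sum_{k=2j}^{2j+1}h_k(y)h_k(x),\qquad p_j^*=\sum_{k=2j}^{2j+1}|h_k(y)h_k(x)|,\qquad u=\frac{1+|x|}{\sqrt Q},$$

$$w_j=\frac{1-j/T}{\varepsilon},\qquad J_l=\{j:w_j\in I_l(j)\},\qquad t_l(j)=2^l\operatorname{dist}\big(w_j,\mathbb R\setminus I_l(j)\big).$$

Thus $J_l\subset[Q/2,4Q]$, $0\le t_l\le1/2$, and $t_l$ vanishes outside $J_l$. Finally, let

$$G_l(T,y,x)=\sum_j(-1)^{d_l(j)}t_l(j)p_j.$$

Forward differences are denoted by $\Delta$. The constants in the next two lemmas do not depend on the bits.

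**Lemma 2.** For $0\le l\le L$ and all $x$,

$$\#J_l\le CQ2^{-l},\qquad\sum_{j\in J_l}p_j^*\le C\sqrt Q\,2^{-l},\qquad\sum_{j\in J_l}(p_j^*)^2\le C2^{-l}. \tag{9}$$

For $|x|\le\sqrt Q/2$ and $Q/4\le j\le5Q$,

$$|\Delta^qp_j|\le CQ^{-1/2}u^q,\qquad q=0,1,2. \tag{10}$$

*Proof.* On an $l$-block, $w_j$ varies by at most $2^l/(\varepsilon T)\le2^{-l}/\varepsilon$. By the bijection above, the block contains at most $1/\varepsilon+2$ elements of $J_l$. This gives the first bound in (9).

By (3a), $p_j^*\le CQ^{-1/4}(Q^{1/3}+|x^2-4j|)^{-1/4}$ on $J_l$. Arrange the blocks by their distance from $x^2/4$. For $q=1,2$, using $2^l\le\sqrt Q$, we obtain

$$\sum_{j\in J_l}(p_j^*)^q\le CQ^{-q/4}\Big(Q^{-q/12}+\sum_{1\le i\le CQ2^{-l}}(i2^l)^{-q/4}\Big)\le CQ^{1-q/2}2^{-l}.$$

For (10), put $\tilde h_k=(-1)^{\lfloor k/2\rfloor}h_k$. This change of signs does not affect $p_j$. The three-term recurrence becomes

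$$\tilde h_{k+2}-\tilde h_k=(-1)^{k+1}x\sqrt{\tfrac2{k+2}}\;\tilde h_{k+1}-\Big(1-\sqrt{\tfrac{k+1}{k+2}}\Big)\tilde h_k.$$

In the stated range, $|\tilde h_k(x)|\le CQ^{-1/4}$. Both coefficients are $O(u)$, and they change by $O(u/Q)=O(u^2)$ when $k$ increases by two. Hence the first and second differences of $\tilde h_k(x)$ with step two are $O(Q^{-1/4}u)$ and $O(Q^{-1/4}u^2)$. The same holds at $y$, because $(1+|y|)/\sqrt Q\le Cu$. The product rule gives (10). □

Define the kernel of de la Vallée Poussin type

$$F(z)=\frac1\varepsilon\int_{1-\varepsilon}^1D_{2\sqrt t}(z)\,dt.$$

Integration by parts and the bound $|\partial_RD_R|\le1/\pi$ give, with an absolute constant $C_0$,

$$|F(z)|\le C_0\min\{1,(\varepsilon z^2)^{-1}\},\qquad|F(z)-D_2(z)|\le\varepsilon. \tag{11}$$

The Fourier transform of $F$ equals one near the origin, so $\int F=1$.

Let $T_N=\tau_{\lfloor\kappa(N-1)/2\rfloor}$. Then $T_N\to\infty$, and $T_N\le2N$ by (8).

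**Lemma 3.** If $T=T_N\in[Q,4Q]$, then, uniformly in $x\in\mathbb R$,

$$K_N(y,x)=F_T(x-y)+\sum_{l<L}G_l(T,y,x)+O(1).$$

*Proof.* Let $A_l(j)$ be the fraction of the interval $I_l(j)$ lying to the left of $w_j$. Inspecting the two halves of $I_l(j)$ gives

$$A_{l+1}(j)-A_l(j)=(-1)^{d_l(j)}t_l(j).$$

The numbers $T-\tau_j$ and $w_j-\xi_j$ have the same sign. Thus, for $j\notin J_L$, either both indices $2j,2j+1$ occur in $K_N$ and $A_L(j)=1$, or neither occurs and $A_L(j)=0$. By (9), the terms with $j\in J_L$ contribute $O(1)$. Therefore

$$K_N=\sum_jA_L(j)p_j+O(1)=\sum_jA_0(j)p_j+\sum_{l<L}G_l+O(1).$$

By Lemma 1 and $|\partial_RD_R|\le1/\pi$,

$$\sum_jA_0(j)p_j=\frac1{\varepsilon T}\int_{(1-\varepsilon)T}^T\sum_{j<t}p_j\,dt=F_T(x-y)+O(1).\qquad\square$$

## 5. THE PLAIN ALGORITHM

In the plain ordering, the signs in $G_l$ alternate along arithmetic progressions. This suffices for every system in Section 2.

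**Theorem P.** For every $0<\varepsilon\le1/2$, the plain ordering satisfies Assumption 2 with $\omega(x)=1+|x|$. Consequently:

(a) if $\int(1+|x|)|g|<\infty$, then $S_Ng\to g$ at every Lebesgue point;

(b) under Assumption 1 and (6), $\hat\nu_n(y)\to\lambda m^{-1}(y)$ in probability at every Lebesgue point of $f$ with $f(y)>0$.

*Proof.* Let $l<L$ and $|x|\le\sqrt Q/2$. Fix $0\le r<2^l$. Along $j=r+i2^l$, the interval $I_l(j)$ is constant and $(-1)^{d_l(j)}=(-1)^i$. Put $\alpha_i=t_l(r+i2^l)$ and $\beta_i=p_{r+i2^l}$.

The $\alpha_i$ are samples of a tent function of height $1/2$ and slopes $\pm4^l/(\varepsilon T)$. Hence

$$\sum|\alpha_i|\le CQ4^{-l},\qquad\sum|\Delta\alpha_i|\le1,\qquad\sum|\Delta^2\alpha_i|\le C4^l/Q.$$

Within two steps of the support of $\alpha$, (10) gives $|\Delta^q\beta_i|\le CQ^{-1/2}(2^lu)^q$. Summing by parts twice, we get

$$\Big|\sum_i(-1)^i\alpha_i\beta_i\Big|\le\frac14\sum_i|\Delta^2(\alpha\beta)_i|\le\frac C{\sqrt Q}\Big(\frac{4^l}Q+2^lu+Qu^2\Big)\le C\sqrt Q\,u^2,$$

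since $2^l\le\sqrt Q$ and $Qu^2\ge1$. Summing over $r$, and also using (9), yields

$$|G_l|\le C\sqrt Q\,\min\{2^lu^2,\,2^{-l}\}.$$

For $|x|>\sqrt Q/2$ we have $u>1/2$, and this bound follows from (9) alone. Thus, for all $x$,

$$\sum_{l<L}|G_l|\le C\sqrt Q\,u=C(1+|x|).$$

Lemma 3 and Theorem G complete the proof. □

## 6. THE SCRAMBLED ALGORITHM

Scrambling removes the moment condition almost entirely at Lebesgue points, and entirely for convergence almost everywhere. The bits are drawn once, and the exceptional event does not depend on the expanded function.

**Theorem S.** Let $0<\varepsilon\le1/2$. With probability one, the scrambled ordering has both of the following properties.

(a) Assumption 2, and hence Theorem G, holds with $\omega(x)=\sqrt{\log(3+|x|)}$.

(b) For every $g\in L^1(\mathbb R)$, $S_Ng\to g$ almost everywhere, and in $L^1$ on every bounded interval.

*Proof.* It suffices to treat each integer $a$ separately.

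*Step 1: variance.* Condition on the bits of levels below $l<L$. This fixes the partners and the numbers $t_l(j)$, and

$$G_l=\sum_{\text{partners }j<j'}\eta_j\big(t_l(j)p_j-t_l(j')p_{j'}\big), \tag{12}$$

where the $\eta_j$ are independent fair signs. Expectations below refer to these signs.

By (9), the variance of (12) is at most $C2^{-l}$. There are at most $CQ2^{-l}$ non-zero terms. If $|x|\le\sqrt Q/2$, then (10) and $j'-j<2^{l+1}$ bound each of them by

$$CQ^{-1/2}(4^l/Q+2^lu)\le CQ^{-1/2}2^lu.$$

Consequently, for all $x$,

$$EG_l^2\le C\rho_l^2,\qquad\rho_l=2^{-l/2}\min\{1,2^lu\}\ge Q^{-1/2}.$$

*Step 2: uniform bound.* Consider the box $Q\le T\le4Q$, $|y|\le a$, $|x|\le8\sqrt Q$. We have $|h_k|\le C$, $|h_k'|\le C\sqrt{k+1}$ and $|\partial_Tt_l(j)|\le C2^l/Q$. Hence $G_l$ has Lipschitz constant at most $CQ^{3/2}$ on the box.

Take a grid of mesh $Q^{-2}$, which has at most $CQ^8$ points. At each point, Hoeffding's inequality gives $|G_l|\le C\rho_l\sqrt{\log Q}$ except with probability $2Q^{-10}$. By the Borel–Cantelli lemma, almost surely for all large $L$,

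$$|G_l|\le C\rho_l\sqrt{\log Q}\quad\text{throughout the box, for all }l<L. \tag{13}$$

For $|x|>8\sqrt Q$, (3b) gives

$$\sum_{l<L}\sup_T|G_l|\le C/Q. \tag{14}$$

In the box, $u\le9$ and $\sum_l\rho_l\le C\sqrt u$. Moreover $u\log Q\le C\log(3+|x|)$, as is seen by separating the cases $1+|x|\le Q^{1/4}$ and $1+|x|>Q^{1/4}$. Lemma 3 now proves (a).

*Step 3: the maximal kernel in mean.* For $|x|\le8\sqrt Q$, put

$$\Gamma_l(x)=\int_{-a}^a\sup_{Q\le T\le4Q}|G_l(T,y,x)|\,dy.$$

For all but finitely many $T$, the derivative $\partial_TG_l$ is a linear combination of the signs with variance at most $C2^l/Q^2$, by (9). Also,

$$\sup_T|G_l|^4\le\frac1{3Q}\int_Q^{4Q}|G_l|^4\,dT+4\int_Q^{4Q}|G_l|^3|\partial_TG_l|\,dT.$$

The inequalities of Hölder and Khintchine give $E\sup_T|G_l|^4\le C2^{l/2}\rho_l^3$. Therefore

$$E\Gamma_l(x)\le C2^{-l/4}\min\{1,2^lu\}^{3/4}. \tag{15}$$

The sum of the right side over $l$ is at most $Cu^{1/4}$.

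*Step 4: uniformity in $x$.* Replace the signs in (12) by a real vector $\eta$ with Euclidean norm $|\eta|$. Then $\Gamma_l(x)$ is a seminorm in $\eta$. For the indices involved, $|h_k(x)|\le CQ^{-1/12}$. Orthonormality in $y$ thus gives

$$\|G_l\|_{L^2(dy)}\le CQ^{-1/12}|\eta|,\qquad\|\partial_TG_l\|_{L^2(dy)}\le C2^lQ^{-13/12}|\eta|.$$

Since $\sup_T|G_l|\le|G_l(Q,y,x)|+\int_Q^{4Q}|\partial_TG_l|\,dT$, the seminorm has Lipschitz constant at most $C2^lQ^{-1/12}$.

A convex $\ell$-Lipschitz function of independent fair signs exceeds its mean by more than $t$ with probability at most $\exp(-t^2/(8\ell^2))$ [3, Theorem 6.10]. For $2^l\le Q^{1/24}$ we obtain

$$P\{\Gamma_l(x)>E\Gamma_l(x)+Q^{-1/48}\}\le\exp(-cQ^{1/24}).$$

Apply this on the grid of Step 2 and use the Borel–Cantelli lemma again. For $2^l>Q^{1/24}$, use (13) instead. Together with (14) and (15), this shows that almost surely, for all large $L$ and all real $x$,

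$$\sum_{l<L}\int_{-a}^a\sup_T|G_l|\,dy\le Cu^{1/4}\mathbf 1\{u\le9\}+CQ^{-1/48}\log Q.$$

*Step 5: conclusion.* As $u=(1+|x|)2^{-L}$, the sum of the last bound over $L$ is bounded uniformly in $x$. By Lemma 3, for some $N_0$,

$$\sup_{x\in\mathbb R}\int_{-a}^a\sup_{N\ge N_0}|K_N(y,x)-F_{T_N}(x-y)|\,dy<\infty.$$

It follows that

$$\int_{-a}^a\sup_{N\ge N_0}|S_Ng-F_{T_N}*g|\,dy\le C\|g\|_1.$$

The difference $S_Ng-F_{T_N}*g$ tends to zero for $g\in C_c^\infty$. By density it tends to zero almost everywhere for every $g\in L^1$, and by dominated convergence also in $L^1[-a,a]$. Since $F_T*g\to g$ in both senses, (b) follows. □

## 7. LOWER BOUNDS

### 7.1. Displacement

Define the local Lebesgue constant

$$\Lambda(\kappa,y)=\lim_{r\downarrow0}\liminf_{N\to\infty}\int_{|x-y|\le r}|K_N(y,x)|\,dx.$$

**Theorem L.** There is an absolute constant $C_0$ with the following property. If $0<\delta\le1/4$, then every ordering with $\delta(\kappa)\le\delta$ satisfies

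$$\Lambda(\kappa,y)\ge\frac4{\pi^2}\log\frac1\delta-C_0\qquad\text{for all }y.$$

The plain ordering with $\varepsilon=\delta/2$ has displacement at most $\delta$ and satisfies $\Lambda(\kappa,y)\le(4/\pi^2)\log(1/\delta)+C_0$, even with $\limsup$ in the definition of $\Lambda$.

*Proof.* For large $N$, the set $\{\kappa(i):i<N\}$ contains every index below $(1-2\delta)N$ and none above $(1+2\delta)N$. So $K_N$ differs from the sum in Lemma 1, with $j=\lfloor N/2\rfloor$, by at most $4\delta N+1$ terms, all of index at least $N/2$. By (3a), for large $N$ and an absolute constant $C_1$,

$$|K_N(y,x)-D_R(x-y)|\le C_1\delta\sqrt N,\qquad|x-y|\le1,\quad R=2\sqrt{\lfloor N/2\rfloor}. \tag{16}$$

Integrate over $|x-y|\le1/(\delta\sqrt N)$ and use

$$\int_{-b}^b|D_1(z)|\,dz=\frac4{\pi^2}\log b+O(1),\qquad b\ge1.$$

This gives the lower bound. For the plain ordering, Theorem P bounds the local constant by $\|F\|_1$. Splitting that integral at $|z|=1/\varepsilon$ and using (11) gives the upper bound. □

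Divergence of the two series in (5) need not imply divergence of their ratio. The next theorem shows that the algorithm itself fails. It covers the natural order, so differentiability in Theorem H of [5] cannot be replaced by continuity.

**Theorem W.** Fix the linear part and a noise whose spectral density is bounded away from zero. Let $\delta(\kappa)=0$, let $N(n)$ satisfy (6), and let $y\in\mathbb R$. There is $m\in C^1$, with $m'>0$ and $m(v)=v$ outside a bounded interval, such that $f$ is continuous, positive and bounded, but $\hat\nu_n(y)$ does not converge in probability to $\nu(y)$.

*Proof.* Let $f_0$ be the density of $V_0$. Let $\mathcal X$ be the Banach space of continuous functions supported in $[y-1,y+1]$ and having zero integral, with the uniform norm.

By Theorem L, $\int_{|x-y|\le1}|K_N(y,x)|\,dx\to\infty$. Hence the norms of the functionals $\varphi\mapsto S_N\varphi(y)$ on $\mathcal X$ tend to infinity. The integral constraint is met by subtracting a multiple of a fixed smooth bump, whose partial sums are bounded.

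For each $M$, the set

$$\{\varphi\in\mathcal X:\ |S_{N(n)}(f_0+\varphi)(y)|<1/n\ \text{ for some }n\ge M\}$$

is open. It is also dense: for smooth $\varphi$, the numbers $S_N(f_0+\varphi)(y)$ are bounded, so for large $N$ an arbitrarily small correction makes them zero.

By Baire's theorem, some $\varphi$ belongs to all these sets and is so small that $f=f_0+\varphi>0$. Let $\Psi$ and $\Psi_0$ be the distribution functions of $f$ and $f_0$. Then $m=\Psi^{-1}\circ\Psi_0$ has the stated regularity, and the output density is $f$.

Put $\gamma_i=K_N(y,Y_i)$ and $B_n=\sum_{i\le n}\gamma_i$. Almost surely $B_n\ne0$, since it is a non-zero analytic function of $(Y_1,\dots,Y_n)$, which has a density. By construction, $|EB_n|\le1$ along a subsequence. Along it, (2), orthonormality and (16) give

$$EB_n^2\le1+Cn\|f\|_\infty K_N(y,y)\le Cn\sqrt N.$$

By (16) with small $\delta$, we have $K_N(y,x)\ge c\sqrt N$ for $|x-y|\le N^{-1/2}$ and large $N$. The number of observations in this window has mean at least $cn/\sqrt N\to\infty$. By (2), its variance is at most a constant times its mean. Therefore $|\gamma|^2\ge cn\sqrt N$ with probability tending to one.

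Condition now on $V_1,\dots,V_n$, which fixes $\gamma$. The numerator of (5) is Gaussian. For a fixed vector $\gamma$, its conditional variance is

$$\min_{\beta\in\mathbb R^n}\operatorname{var}\Big(\sum\gamma_iU_{i-1}-\sum\beta_iV_i\Big)\ge\min_\beta\big\{(\sigma_U|\gamma|-C|\beta|)_+^2+c|\beta|^2\big\}\ge c'|\gamma|^2.$$

Here we used the independence of $Z$ and $U$, the upper bound on the spectral density of $W$, and the lower bound on that of $Z$.

The event $|\hat\nu_n(y)-\nu(y)|\le r$ confines the numerator to an interval of length $2r|B_n|$. Separating the event $B_n^2>M^2n\sqrt N$, we obtain along the subsequence

$$P\{|\hat\nu_n(y)-\nu(y)|\le r\}\le C/M^2+CrM+o(1).$$

For $M$ large and then $r$ small, this is eventually below $1/2$. □

### 7.2. Tails

Daubechies expansions converge at Lebesgue points for all square integrable functions [8]. No ordering of the Hermite functions does so, whatever its displacement.

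**Theorem T.** Let $\mathcal Y$ be either $L^p(\mathbb R)$ with $1<p\le2$, or $L^1(\omega)$ with a continuous weight such that $\omega(x)\ge1/(1+|x|)$ and $\omega(x)\to0$ as $|x|\to\infty$. For every ordering there is $g\in\mathcal Y$, continuous on $[-1,1]$, with $\sup_N|S_Ng(0)|=\infty$.

The proof uses a stable form of a familiar principle, compare [7]: the indicator of a set of density one half cannot have a small Fourier algebra norm when there are no subgroups for it to imitate. We prove the form that we need.

*Proof.* Suppose there is no such $g$. Put $k_N(x)=K_N(0,x)\mathbf 1\{|x|>1\}$. By the uniform boundedness principle, for some $M$ and all $N$,

$$\int_{-1}^1|K_N(0,x)|\,dx\le M,$$

and either $\|k_N\|_{p/(p-1)}\le M$ or $|k_N|\le M\omega$. In both cases $\int_{-t}^tk_N^2=o(t)$ as $t\to\infty$, uniformly in $N$.

*Step 1: an approximate indicator.* Take a large even $J$. Choose $N$ so that $S=\{\kappa(i):i<N\}$ contains exactly half of the indices $2j$, $J\le j<2J$. Apply Bessel's inequality to the part of $k_N$ on $|x|\le5\sqrt J$, and (3b) to the rest. This gives

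$$\sum_{J\le j<2J}\langle k_N,h_{2j}\rangle^2=o(\sqrt J).$$

We have $\langle K_N(0,\cdot),h_{2j}\rangle=\mathbf 1_S(2j)c_j$, and $c_j^2$ is of exact order $J^{-1/2}$. Dividing by $c_j$ and using (4), we get

$$\frac1J\sum_{J\le j<2J}\Big|\mathbf 1_S(2j)-\int_{-1}^1K_N(0,x)\cos(2\sqrt j\,x)\,dx\Big|^2\to0. \tag{17}$$

On the circle $\mathbb R/2\mathbb Z$, with normalized measure, define for $|\theta|<1$

$$\chi(\theta)=\mathbf 1_S\big(2\lfloor J(1+|\theta|)\rfloor\big),\qquad e_x(\theta)=\cos\big(2x\sqrt{J(1+|\theta|)}\big),\qquad v=\int_{-1}^1K_N(0,x)\,e_x\,dx.$$

Then $\chi$ is an indicator with mean $1/2$, and (17) implies $\|\chi-v\|_2\to0$ as $J\to\infty$.

*Step 2: smoothing $v$.* Let $P_t$ be convolution with the Gaussian density $\phi_t$ of variance $2t$. Put $z=|x|\sqrt J>0$. Then $|e_x'|\le z$. Integration by parts shows that $e_x$ minus its mean has a periodic primitive bounded by $C/z$. Since $\|\phi_t''\|_{L^1(\mathbb R)}\le C/t$,

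$$\|(P_te_x)'\|_\infty\le\min\{z,\,C/(zt)\}.$$

Splitting the integral at $t=z^{-2}$ for each $x$, we obtain

$$\int_0^\infty t^{-1/2}\|(P_tv)'\|_\infty\,dt\le CM. \tag{18}$$

*Step 3: smoothing $\chi$.* Put $\Omega(t)=\|\chi\|_2^2-\|P_t\chi\|_2^2$. Then $\Omega(0+)=0$, $\Omega(\infty)=1/4$ and $\Omega'=2\|(P_t\chi)'\|_2^2$. Because $\chi$ takes only the values $0$ and $1$,

$$\Omega(t)=\frac12\int_{\mathbb R}\phi_{2t}(b)\,\|\chi(\cdot-b)-\chi\|_1\,db.$$

We have $\int\phi_t'=0$ and $|\phi_t'|\le Ct^{-1/2}\phi_{2t}$. Hence $\|(P_t\chi)'\|_1\le Ct^{-1/2}\Omega(t)$.

Apply the inequality $\|\alpha\|_2^2\le2\langle\alpha,\beta\rangle+\|\alpha-\beta\|_2^2$ to $\alpha=(P_t\chi)'$ and $\beta=(P_tv)'$. It yields

$$\Omega'(t)\le Ct^{-1/2}\|(P_tv)'\|_\infty\,\Omega(t)+2\|(P_t(\chi-v))'\|_2^2.$$

The last term has integral at most $\|\chi-v\|_2^2$ over $t>0$. By Gronwall's inequality and (18),

$$1/4\le e^{CM}\|\chi-v\|_2^2.$$

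This contradicts Step 1. □

## 8. FINAL REMARKS

1. For the systems of Section 2, the plain Hermite algorithm is consistent at every point covered by the wavelet theorem of [5]. Its sums remain nested orthogonal projections, and its coefficients can be updated recursively. By (8), it uses no index above $N/(1-\varepsilon)$.
2. Condition (6) replaces $N^{7/3}/n\to0$ of [5]. It is the condition familiar from independent observations [6], and (2) carries it over to correlated data. The gain due to reordering is the removal of differentiability.
3. Every positive displacement is enough, and zero displacement is not. A similar threshold is known for the degrees of trigonometric polynomial bases of continuous functions [11,16]. There, new polynomials are constructed, whereas here the basis functions are unchanged.
4. By Theorem S, Bochkarev's theorem does not extend to the real line, even for complete systems. By Theorem P, neither does Olevskii's theorem for continuous functions of compact support.
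5. At Lebesgue points, the weight $\sqrt{\log(3+|x|)}$ is sufficient for a suitable ordering, while a weight tending to zero is sufficient for none. We have not settled whether some ordering converges at all Lebesgue points of all integrable functions. Nor have we settled whether the plain ordering has property (b) of Theorem S.
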